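# A Characterization of Maximal Monotone Operators with Solid Domain without Convexity of the Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a closed finite-dimensional set *hollow* if its closed convex hull is line-free and the set contains the relative boundary of this hull, but not the whole hull. Let $X$ be a separable or reflexive Banach space and let $M:X\rightrightarrows X^*$ have a domain with nonempty interior. We prove that $M$ is maximal monotone if and only if it is monotone, its graph is norm × weak\* closed, no value is hollow, and $M(x)$ is unbounded at each non-interior point $x$ of the domain. Thus values of infinite dimension need not be tested for convexity at all. No hollow set can be admitted as a value. The characterization is valid in exactly those Banach spaces on whose closed hyperplanes monotone operators are densely single-valued. For domains with nonempty interior we also give a version in arbitrary Banach spaces, and a version in $\mathbb R^q$ with exceptional sets of sharp dimension.

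**Mathematics Subject Classification (2020):** 47H05, 47H04, 52A20.

**Key words:** maximal monotone, nonconvex values, closed graph, dense single-valuedness.

## 1 Introduction

Löhne [7, Theorem 3.4] proved that a map $M:\mathbb R^q\rightrightarrows\mathbb R^q$ with nonempty graph is maximal monotone exactly when it has these five properties:

(i) $M$ is monotone;

(ii) $\operatorname{dom}M$ is nearly convex;

(iii) every value $M(x)$ is convex;

(iv) for $x\in\operatorname{dom}M$, the recession cone of $M(x)$ is the normal cone to $\operatorname{cl}\operatorname{dom}M$ at $x$;

(v) $\operatorname{gph}M$ is closed.

Voisei [14] extended this characterization to Banach spaces, for domains with nonempty relative interior. One of his versions takes demiclosedness for (v). Related criteria are due to Crouzeix and Ocaña [5]. Borwein and Yao [4] reconstruct a maximal monotone operator with solid domain from limits of its values, convex hulls and normal cones. The criteria of this type known to us assume convex values, or a property implying convexity.

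We determine how much of (iii) is needed. Suppose that $\operatorname{int}\operatorname{dom}M\ne\emptyset$. We show that (ii), (iii) and (iv) can be replaced by

(iii\*) no value of $M$ is hollow;

(iv\*) $M(x)$ is unbounded for every $x\in\operatorname{dom}M\setminus\operatorname{int}\operatorname{dom}M$.

Instead of (iv\*) one may also use

(iv°) $\operatorname{cl}\operatorname{dom}M$ is convex, and $M(x)$ is not a segment for any $x\in\operatorname{dom}M\setminus\operatorname{int}\operatorname{dom}M$.

Segments are compact and may consist of one point. A circle and a two-point set are hollow. A proper closed arc of a circle, three non-collinear points and all sets of infinite dimension are not.

This result (Theorem 3.4) holds in $\mathbb R^q$ and in all separable or reflexive spaces. More precisely, it holds in a Banach space if and only if monotone maps on its closed hyperplanes are densely single-valued, and (iii\*) is the weakest possible restriction on the shape of a single value (Proposition 3.6). In an arbitrary Banach space it suffices to exclude hollow finite-dimensional restrictions of the values (Theorem 3.5). In $\mathbb R^q$ it suffices that the points with a hollow value of dimension $k$ form an $\mathcal H^{q-k}$-null set (Corollary 3.8). Domains which only have nonempty relative interior, and so all maps covered by [7], are treated by a standard reduction at the end of the article.

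The proof considers a subspace of least dimension on which $M$ differs from a maximal extension. Finite-dimensional sections were already used in [14], and our parametrization is a partial version of Minty's [8], in the spirit of Spingarn's partial inverse [13]. The idea that a missing subgradient forces a whole surface of singular points is known from the propagation of singularities of semiconvex and semiconcave functions; see Ambrosio, Cannarsa and Soner [3] and Albano and Cannarsa [1]. Lemma 3.2 is a statement of that kind for monotone maps.

## 2 Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space. We write $N_C(x)$ for the normal cone of a convex set $C$, and $\operatorname{rbd}K$ for the boundary of a finite-dimensional convex set $K$ in its affine hull. The notation $M\subset T$ means $\operatorname{gph}M\subset\operatorname{gph}T$.

The graph of $M:X\rightrightarrows X^*$ is called *closed* if it contains the norm × weak\* limits of its bounded nets. This is the meaning of (v) from now on. For monotone maps with $\operatorname{int}\operatorname{dom}M\ne\emptyset$, it is equivalent to closedness in the norm × weak\* topology [4, Theorem 3.3].

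A nonempty set $A$, in $X^*$ or in a finite-dimensional space, is *hollow of dimension $k$* if it is closed, its affine hull has finite dimension $k$, the set $K:=\operatorname{cl}\operatorname{co}A$ contains no line, and
$$\operatorname{rbd}K\subset A\ne K .$$
A hollow set is not convex. Every closed nonconvex subset of a half-line is hollow of dimension one.

We use the following facts [9, 11]. A monotone map is locally bounded at the interior points of its domain. Let $T$ be maximal monotone and put
$$\Omega:=\operatorname{int}\operatorname{dom}T,\qquad C:=\operatorname{cl}\operatorname{dom}T .$$
If $\Omega\neq\emptyset$, then $C$ is convex and $\Omega=\operatorname{int}C$. Moreover, $T$ has a closed graph and convex values, and $T(x)+N_C(x)=T(x)$ for $x\in\operatorname{dom}T$. Since $N_C(x)\ne\{0\}$ at boundary points of $C$, such a map satisfies (iii\*), (iv\*) and (iv°).

If $T$ is monotone and $a\in\operatorname{int}\operatorname{dom}T$, there are $r>0$ and $m\ge0$ such that
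$$r\|y^*\|\le\langle y-a,y^*\rangle+m(\|y-a\|+r)\qquad\text{for all }(y,y^*)\in\operatorname{gph}T. \tag{1}$$
This follows by testing monotonicity on a ball around $a$ on which $T$ is bounded [4, Fact 3.1].

For a finite-dimensional subspace $L\subset X$ and $A\subset X^*$, let $A|_L\subset L^*$ be the set of restrictions to $L$ of the elements of $A$. When convenient we give $L$ an inner product $(\cdot\,|\,\cdot)$, with norm $|\cdot|$, and identify $L^*$ with $L$. If $C$ is convex and $y\in C\cap(\operatorname{int}C+L)$, the sum rule for normal cones gives
$$N_{C\cap(y+L)}(y)=N_C(y)+L^\perp . \tag{2}$$

The next two lemmas are essentially known; compare [14, Lemma 9, Propositions 10 and 14].

**Lemma 2.1** *Let $T$ be monotone, $\Omega:=\operatorname{int}\operatorname{dom}T$, and let $M\subset T$ have a closed graph. Let $L$ be finite-dimensional and $y\in\Omega+L$.*

(a) *If $(y_n,y_n^*)\in\operatorname{gph}M$, $y_n\to y$ and $y_n^*|_L\to g$, then $g\in M(y)|_L$.*

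(b) *The set $M(y)|_L$ is closed and contains no line. If it is bounded, so is $M(y)$.*

**Proof.** Choose $a\in\Omega$ with $y-a\in L$. When $\|y_n-y\|\le r/2$, inequality (1) yields
$$\tfrac r2\|y_n^*\|\le\langle y-a,y_n^*\rangle+m(\|y-a\|+2r).$$
The right-hand side converges. Hence $(y_n^*)$ is bounded and has a weak\* cluster point. This point belongs to $M(y)$ and restricts to $g$, which proves (a) and the closedness in (b).

For $y^*\in M(y)$, the right-hand side of (1) is an affine function of $y^*|_L$. This gives the last assertion. It also excludes a line in $M(y)|_L$, because an affine function cannot tend to $+\infty$ at both ends of a line. □

**Lemma 2.2** *Let $T$ be maximal monotone, let $L$ be a finite-dimensional subspace with an inner product, and let $x\in\Omega+L$. For each $g\in L$ there is exactly one $l\in L$ with $g-l\in T(x+l)|_L$.*

**Proof.** The case $L=\{0\}$ is trivial. Otherwise, the map $l\mapsto T(x+l)|_L$ on $L$ is monotone and convex-valued. Its domain lies between the nonempty convex set $(\Omega-x)\cap L$ and the closure $(C-x)\cap L$ of this set. Its graph is closed by Lemma 2.1. By (2) and $T+N_C=T$, every normal to the closure of its domain is a recession direction of the corresponding value. The converse follows from monotonicity. So the map is maximal monotone by [7, Theorem 3.4], and the assertion is Minty's theorem [8]. □

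We say that a Banach space has *property* (S) if every monotone map on it is single-valued on a dense subset of the interior of its domain. Separable spaces have (S), and in finite dimensions the exceptional set is Lebesgue null [15]. In Asplund spaces [6], and in spaces with an equivalent Gâteaux differentiable norm [10], the points of single-valuedness are even residual in the interior of the domain. These two classes are stable under passing to closed subspaces. The first contains all reflexive spaces and the second all separable spaces.

Property (S) passes to complemented subspaces. Indeed, a monotone map $S$ on $Z$ gives the monotone map $(z,z')\mapsto S(z)\times\{0\}$ on $Z\times Z'$. In particular, if $X$ has (S), so do its closed hyperplanes. If the closed hyperplanes have (S), so does every closed subspace of finite positive codimension.

## 3 Results

In the first two statements, $T$ is maximal monotone with $\Omega\ne\emptyset$, and $M\subset T$ has a closed graph. A *gap of order $k$* is a triple $(x,L,g)$, where $L\subset X$ is a subspace of finite dimension $k\ge0$ and
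$$x\in\Omega+L,\qquad g\in T(x)|_L\setminus M(x)|_L .$$
A gap of order $0$ exists if and only if $\Omega\not\subset\operatorname{dom}M$. We first show how the order of a gap can be lowered.

**Proposition 3.1** *Let $(x,L,g)$ be a gap of order $k\ge1$. If $g$ is not an interior point of $T(x)|_L$ in $L^*$, then there is a gap of order $k-1$.*

**Proof.** Choose $x^*\in T(x)$ with $x^*|_L=g$ and translate both graphs by $-(x,x^*)$. Then $x=0$, $g=0$ and $0\in T(0)$. Give $L$ an inner product. As $0$ is not interior to the convex set $T(0)|_L$, there is $v\in L$ with $|v|=1$ and
$$\langle v,y^*\rangle\le0\qquad\text{for all }y^*\in T(0). \tag{3}$$
Let $L'$ be the orthogonal complement of $v$ in $L$.

There is $a\in\Omega\cap L$ with $\tau:=(v|a)>0$. Otherwise $(v|\cdot)\le0$ on $\operatorname{cl}(\Omega\cap L)=C\cap L$. Then (2) gives $n\in N_C(0)\subset T(0)$ with $n|_L=v$, contrary to (3).

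For $0<t\le\tau$ we have $(t/\tau)a\in\Omega$, and so $tv\in\Omega+L'$. Lemma 2.2 provides $l_t\in L'$ such that $y_t:=tv+l_t$ satisfies $-l_t\in T(y_t)|_{L'}$.

Suppose that none of the triples $(y_t,L',-l_t)$ is a gap. Then there are $y_t^*\in M(y_t)$ and $\alpha_t\in\mathbb R$ with
$$y_t^*|_L=\alpha_tv-l_t .$$
Monotonicity of $T$, applied to $(y_t,y_t^*)$ and each of the pairs $(0,0)$ and $(y_\tau,y_\tau^*)$, gives
$$t\alpha_t\ge|l_t|^2,\qquad(\tau-t)(\alpha_\tau-\alpha_t)\ge|l_\tau-l_t|^2 .$$
Hence $0\le\alpha_t\le\alpha_\tau$, and $l_t\to0$ as $t\searrow0$. Choose $t_n\searrow0$ with $\alpha_{t_n}\to\alpha\ge0$. By Lemma 2.1(a), $\alpha v\in M(0)|_L$. Now (3) forces $\alpha=0$. Thus $0\in M(0)|_L$, although $(0,L,0)$ is a gap. □

The following lemma describes the way in which $M$ can fall short of $T$. It holds in every Banach space.

**Lemma 3.2** *Assume that $\Omega\subset\operatorname{dom}M$ and $M\ne T$. Then there are a decomposition $X=Z\oplus L$ with $Z$ closed and $1\le k:=\dim L<\infty$, a nonempty open set $U\subset Z\cap(\Omega+L)$ of $Z$, a continuous map $\varphi:U\to L$, and a monotone map $S:Z\rightrightarrows Z^*$ with $U\subset\operatorname{dom}S$, such that the following holds for all $z\in U$ and $y:=z+\varphi(z)$.*

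(a) *Either $M(y)|_L$ is hollow of dimension $k$, or else $k=1$, $y\in\operatorname{dom}M\setminus\Omega$ and $M(y)|_L$ is a segment.*

(b) *If $S(z)$ is a singleton, then* (a) *also holds with $M(y)$ in place of $M(y)|_L$.*

**Proof.** (A) We show that a gap exists. Take $(x,x^*)\in\operatorname{gph}T\setminus\operatorname{gph}M$ and $a\in\Omega$. If there were no gap, then for each finite-dimensional $L\ni x-a$ we could choose $x_L^*\in M(x)$ agreeing with $x^*$ on $L$. The net $(x_L^*)$, directed by inclusion, converges weak\* to $x^*$. It is bounded by (1). Closedness would give $x^*\in M(x)$, a contradiction.

Let $k$ be the least order of a gap. Since $\Omega\subset\operatorname{dom}M$, we have $k\ge1$. By Proposition 3.1,
$$h\in\operatorname{int}\big(T(y)|_L\big)\qquad\text{for every gap }(y,L,h)\text{ of order }k. \tag{4}$$

(B) Fix a gap $(x,L,g)$ of order $k$, an inner product on $L$ and a closed complement $Z$ of $L$. Write $x=z_0+l_0$ with $z_0\in Z$ and $l_0\in L$, and put $p:=l_0+g$. The set $U_0:=Z\cap(\Omega+L)$ is open in $Z$ and contains $z_0$. By Lemma 2.2, for each $z\in U_0$ there is a unique $\varphi(z)\in L$ with
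$$p-\varphi(z)\in T(z+\varphi(z))|_L .$$
In particular, $\varphi(z_0)=l_0$. Define
$$S(z):=\{\,y^*|_Z \mid y^*\in T(z+\varphi(z)),\ y^*|_L=p-\varphi(z)\,\}\qquad(z\in U_0),$$
and $S(z):=\emptyset$ elsewhere. For $s\in S(z)$ and $s'\in S(z')$, monotonicity of $T$ reads
$$\langle z-z',s-s'\rangle\ge|\varphi(z)-\varphi(z')|^2 .$$
So $S$ is monotone, and therefore locally bounded on $U_0$. The same inequality then shows that $\varphi$ is continuous. By Lemma 2.1(a), the set
$$U:=\{\,z\in U_0\mid p-\varphi(z)\notin M(z+\varphi(z))|_L\,\}$$
is open in $Z$. It contains $z_0$.

(C) Let $z\in U$, and put $y:=z+\varphi(z)$, $h:=p-\varphi(z)$, $K:=T(y)|_L$ and $A:=M(y)|_L$. By Lemma 2.1(b), both $A$ and $K$ are closed, and the convex set $K$ contains no line. The triple $(y,L,h)$ is a gap, so (4) gives $h\in\operatorname{int}K$. By (4) again, no boundary point of $K$ gives a gap. Hence
$$\operatorname{bd}K\subset A\subsetneq K .$$

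A closed convex set which is neither affine nor a closed half of an affine set is the convex hull of its relative boundary [12, Theorem 18.4]. So if $K$ is not a half-line, then $\operatorname{co}A=K$, and $A$ is hollow of dimension $k$.

If $K$ is a half-line, then $k=1$. Moreover $T(y)$ is unbounded, so $y\notin\Omega$. The closed set $A$ contains the endpoint of $K$ and differs from $K$. It is therefore a segment or hollow of dimension one, and $y\in\operatorname{dom}M$. This proves (a).

(D) Let $S(z)$ be a singleton. Then exactly one element of $T(y)$ restricts to $h$ on $L$. Suppose that $y_1^*,y_2^*\in T(y)$ have the same restriction $h_1$. Since $h\in\operatorname{int}K$, there are $y_3^*\in T(y)$ and $\lambda\in(0,1)$ with
$$h=\lambda h_1+(1-\lambda)\,y_3^*|_L .$$
Both points $\lambda y_i^*+(1-\lambda)y_3^*$, $i=1,2$, lie in $T(y)$ and restrict to $h$. Hence $y_1^*=y_2^*$.

Restriction to $L$ is thus injective on the convex set $T(y)$, and so on its affine hull. It is an affine bijection from this hull onto $L^*$, and it maps $M(y)$ onto $A$. Such a bijection and its inverse preserve segments and hollow sets. This proves (b). □

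Next we secure the hypothesis $\Omega\subset\operatorname{dom}M$.

**Lemma 3.3** *Let $M$ satisfy* (i) *and* (v), *and let $\operatorname{int}\operatorname{dom}M\ne\emptyset$. If* (iv\*) *holds, or if $\operatorname{cl}\operatorname{dom}M$ is convex, then $M$ has a maximal monotone extension $T$ with $\Omega=\operatorname{int}\operatorname{dom}M$.*

**Proof.** For any maximal monotone extension $T$, local boundedness, weak\* compactness and (v) give
$$\Omega\cap\operatorname{cl}\operatorname{dom}M\subset\operatorname{dom}M. \tag{5}$$
It suffices to find $T$ with $\Omega\subset\operatorname{dom}M$.

(A) Assume (iv\*) and take any $T$. The set $\Omega\cap\operatorname{dom}M$ is nonempty, and closed in $\Omega$ by (5). The values of $M$ on it are bounded, so it is open by (iv\*). Since $\Omega$ is connected, $\Omega\subset\operatorname{dom}M$.

(B) Assume that $D:=\operatorname{cl}\operatorname{dom}M$ is convex. Let $T$ be a maximal monotone extension of the monotone map $M+N_D$. Then $\operatorname{int}D\subset\operatorname{int}C=\Omega$. If this inclusion were strict, the convex set $\Omega$ would contain a boundary point $x$ of $D$. By (5), $M(x)\neq\emptyset$. Then $T(x)\supset M(x)+N_D(x)$ would be unbounded, which is impossible in $\Omega$. So $\Omega=\operatorname{int}D$, and (5) completes the proof. □

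We can now prove the main theorem.

**Theorem 3.4** *Suppose that the closed hyperplanes of $X$ have property* (S), *as is the case if $X$ is separable, reflexive or Asplund. For $M:X\rightrightarrows X^*$ with $\operatorname{int}\operatorname{dom}M\ne\emptyset$, the following are equivalent:*

(a) *$M$ is maximal monotone;*

(b) *$M$ satisfies* (i), (iii\*), (iv\*) *and* (v);

(c) *$M$ satisfies* (i), (iii\*), (iv°) *and* (v).

**Proof.** It was noted in Section 2 that (a) implies (b) and (c). Assume (b) or (c), and take $T$ from Lemma 3.3. If $M\ne T$, then Lemma 3.2 applies. The space $Z$ has finite positive codimension, so it has (S). Hence $S(z)$ is a singleton for some $z\in U$. Put $y:=z+\varphi(z)$. By Lemma 3.2(b), either $M(y)$ is hollow, or $y\in\operatorname{dom}M\setminus\operatorname{int}\operatorname{dom}M$ and $M(y)$ is a segment. The first case contradicts (iii\*). The second contradicts both (iv\*) and (iv°). Therefore $M=T$. □

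Version (b) contains no convexity assumption on the domain or on the values. In version (c), both (iii\*) and the second part of (iv°) concern finite-dimensional values only.

Without any hypothesis on the space we obtain the following result. Its condition on the values is still weaker than (iii), since restrictions of convex sets are convex.

**Theorem 3.5** *Let $X$ be any Banach space and let $\operatorname{int}\operatorname{dom}M\ne\emptyset$. Then $M$ is maximal monotone if and only if it satisfies* (i), (iv\*) *and* (v), *and no set $M(x)|_L$ with $x\in X$ and $\dim L<\infty$ is hollow.*

**Proof.** Necessity is clear. For sufficiency take $T$ from Lemma 3.3 and suppose that $M\ne T$. Since hollow restrictions are excluded, Lemma 3.2(a) gives a point $y\in\operatorname{dom}M\setminus\operatorname{int}\operatorname{dom}M$ in $\Omega+L$ for which $M(y)|_L$ is a segment. By Lemma 2.1(b), $M(y)$ is bounded. This contradicts (iv\*). □

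In Theorem 3.4, neither the condition on the values nor the hypothesis on the space can be relaxed.

**Proposition 3.6** *In each of the following situations there is a map $M:X\rightrightarrows X^*$ with $\operatorname{int}\operatorname{dom}M\neq\emptyset$ which satisfies* (i), (iv\*), (iv°) *and* (v) *but is not maximal monotone.*

(a) *A hollow set $A\subset X^*$ of dimension $k$ is given. Then $M$ can be chosen to have the value $A$ on a closed subspace of codimension $k$ and convex values elsewhere.*

(b) *Some closed hyperplane of $X$ fails* (S). *Then $M$ can be chosen to satisfy* (iii\*).

**Proof.** (a) Let $K:=\operatorname{cl}\operatorname{co}A$, and let $T(x)$ be the set of maximizers of $\langle x,\cdot\rangle$ on $K$. This is the subdifferential of the support function of $K$, so $T$ is maximal monotone [9]. The recession cone of $K$ is closed, pointed and finite-dimensional. The points $x$ which are negative on all its nonzero elements therefore form a nonempty open set, and this set lies in $\operatorname{dom}T$.

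Put $M(x):=T(x)\cap A$. Since $A$ is weak\* closed, $M$ satisfies (i) and (v). Let $X_0$ be the subspace of those $x$ which are constant on $K$. It has codimension $k$. For $x\in X_0$ we have $M(x)=A\ne K=T(x)$. For $x\notin X_0$ we have $T(x)\subset\operatorname{rbd}K\subset A$, so $M(x)=T(x)$. Thus $M\neq T$ and $\operatorname{dom}M=\operatorname{dom}T$. Also, $M(x)$ is unbounded whenever $T(x)$ is. This gives (iv\*) and (iv°).

(b) Write $X=H\times\mathbb R$, where $H$ fails (S). There are a maximal monotone map $T_0$ on $H$ and a closed ball $B\subset\operatorname{int}\operatorname{dom}T_0$ of positive radius on which $T_0$ is bounded and nowhere single-valued. The map $T_1:=T_0+N_B$ is monotone with domain $B$. Its graph is closed, because $T_0$ is bounded on $B$ and both summands have closed graphs. Its values on $B$ are closed, convex and, by (1), line-free. Each has at least two points, and they are unbounded on $\operatorname{bd}B$. Define
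$$M(h,t):=T_1(h)\times\begin{cases}\{-1\}&t<0,\\ \{-1,1\}&t=0,\\ \{1\}&t>0.\end{cases}$$
Then $\operatorname{dom}M=B\times\mathbb R$, and (i), (iv\*), (iv°) and (v) hold. The values $M(h,0)$ with $h\in B$ are not convex, so $M$ is not maximal monotone.

Only these values could be hollow, and only when $T_1(h)$ is finite-dimensional. In that case $T_1(h)$ has a relative boundary point $b$. The point $(b,0)$ lies in the relative boundary of $\operatorname{cl}\operatorname{co}M(h,0)=T_1(h)\times[-1,1]$, but not in $M(h,0)$. So (iii\*) holds. □

Part (b) applies to $\ell_1(\Gamma)$ for uncountable $\Gamma$. A coordinate hyperplane is again a space of this kind, and the subdifferential of its norm is nowhere single-valued.

The weak\* topology in (v) also matters. In an infinite-dimensional Hilbert space, let $M(x):=\{x/\|x\|\}$ for $x\ne0$ and let $M(0)$ be the unit sphere. This map satisfies (i), (iii\*) and (iv\*) and has a norm closed graph, but it is not maximal monotone.

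Lemma 3.2 produces hollow values along a surface of codimension $k$. Consequently (iii\*) need not be verified everywhere. Let $P_k$ be the set of all $x$ for which $M(x)$ is hollow of dimension $k$.

**Corollary 3.7** *Let $X$ be an Asplund space or have an equivalent Gâteaux differentiable norm. Then Theorem 3.4 remains true if* (iii\*) *is replaced by the requirement that $P_k+L$ be meager in $X$ for every $k\ge1$ and every subspace $L$ of dimension $k$. In particular, if $\dim X=\infty$, it suffices to know that no value is hollow outside some $\sigma$-compact subset of $X$.*

**Proof.** In the proof of Theorem 3.4, the map $S$ is now single-valued on a residual subset $R$ of $U$. The segment case being excluded, $z+\varphi(z)\in P_k$ for all $z\in R$. Hence $P_k+L$ contains $R+L$, which is residual in the nonempty open set $U+L$. This contradicts the requirement. For the last assertion, note that the sum of a $\sigma$-compact set and $L$ is $\sigma$-compact, and so meager when $\dim X=\infty$. □

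In $\mathbb R^q$ the convexity assumption in (iv°) can be removed as well. Let $E$ be the set of all $x\in\operatorname{dom}M\setminus\operatorname{int}\operatorname{dom}M$ for which $M(x)$ is a segment. By $\mathcal H^s$ we denote the $s$-dimensional Hausdorff outer measure.

**Corollary 3.8** *A map $M:\mathbb R^q\rightrightarrows\mathbb R^q$ with $\operatorname{int}\operatorname{dom}M\ne\emptyset$ is maximal monotone if and only if it satisfies* (i), (v) *and*
$$\mathcal H^{q-1}(E)=0,\qquad\mathcal H^{q-k}(P_k)=0\quad(k=1,\dots,q). \tag{6}$$

**Proof.** For a maximal monotone map all these sets are empty. Conversely, let $T$ be any maximal monotone extension of $M$.

(A) We show that $\Omega\subset\operatorname{dom}M$. By (5), the set $\Omega\setminus\operatorname{dom}M$ is open, and $F:=\Omega\cap\operatorname{bd}\operatorname{dom}M$ is contained in $\operatorname{dom}M\setminus\operatorname{int}\operatorname{dom}M$. Suppose that $b\in\Omega\setminus\operatorname{dom}M$, and take $a\in\operatorname{int}\operatorname{dom}M$. For all small $w$ orthogonal to $b-a$, the segment from $a+w$ to $b+w$ meets $F$. Orthogonal projection gives $\mathcal H^{q-1}(F)>0$.

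The set $\{x\mid\dim T(x)\ge2\}$ is empty if $q=1$, and is countably $\mathcal H^{q-2}$-rectifiable otherwise [2, Theorem 2.2]. So it is $\mathcal H^{q-1}$-null. At every other point of $F$, the value of $M$ is a nonempty compact subset of a line. It is therefore a segment or hollow of dimension one. Thus $\mathcal H^{q-1}(E\cup P_1)>0$, contrary to (6).

(B) If $M\ne T$, apply Lemma 3.2. The map $S$ is single-valued at almost every point of $U$ [15]. For these points $z$, the point $z+\varphi(z)$ belongs to $P_k$ if $k\ge2$, and to $P_1\cup E$ if $k=1$. The projection onto $Z$ along $L$ is Lipschitz, and $\dim Z=q-k$. So the set in question has positive $\mathcal H^{q-k}$-measure; for $k=q$ this means that it is nonempty. Again (6) is contradicted. □

No exponent in (6) can be increased. For $P_k$ this follows from Proposition 3.6(a). For $E$, consider the zero map restricted to a closed half-space.

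If the normal cone condition is retained, convexity can be replaced by a purely topological property.

**Corollary 3.9** *Let $X$ be as in Theorem 3.4, and let $M$ satisfy* (i) *and* (v) *with $\operatorname{int}\operatorname{dom}M\neq\emptyset$. Assume that $D:=\operatorname{cl}\operatorname{dom}M$ is convex and that $M(x)+N_D(x)\subset M(x)$ for all $x\in\operatorname{dom}M$. If every nonempty compact finite-dimensional value of $M$ is contractible, then $M$ is maximal monotone.*

**Proof.** Take $T$ from Lemma 3.3. Then $\operatorname{int}D\subset\Omega=\operatorname{int}\operatorname{dom}M$, and the normal cone condition gives (iv\*). Suppose that $A=M(x)$ is hollow, and put $K:=\operatorname{cl}\operatorname{co}A\subset T(x)$.

If $K$ is unbounded, it has a recession direction $n\ne0$. Monotonicity of $T$ gives $n\in N_D(x)$. As $K$ contains no line,
$$K\subset\operatorname{rbd}K+\mathbb R_+n\subset A,$$
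which is impossible.

If $K$ is bounded, radial projection from a point of $K\setminus A$ retracts $A$ onto $\operatorname{rbd}K$. This set is homeomorphic to a sphere, so $A$ is not contractible, contrary to the assumption. Hence (iii\*) holds and Theorem 3.4 applies. □

We finally consider domains with empty interior. Let $a\in\operatorname{dom}M$, let $Y$ be the closed linear hull of $\operatorname{dom}M-a$, and define $M_Y:Y\rightrightarrows Y^*$ by $M_Y(y):=M(a+y)|_Y$. By [14, Lemma 4], $M$ is maximal monotone if and only if $M_Y$ is maximal monotone and $M(x)+Y^\perp=M(x)$ for all $x\in\operatorname{dom}M$. The case $Y=\{0\}$ is trivial. Otherwise, whenever $\operatorname{dom}M$ has an interior point relative to $a+Y$, the results above can be applied to $M_Y$, with the hypotheses on the space imposed on $Y$.

In $\mathbb R^q$, conditions (ii) and (iv) provide such an interior point and the invariance under $Y^\perp$. Conditions (i) to (v) then imply that $M_Y$ satisfies (i), (iii\*), (iv\*) and (v). Thus Theorem 3.4, together with this reduction, contains the characterization in [7].
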